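# Conjugate Gradient Method for Low-Storage Runge–Kutta Integration of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A 2N-storage Runge–Kutta scheme of Williamson type advances a differential equation while keeping only two vectors in memory. Since 1980, these schemes have been constructed one order at a time, and the highest published order that we know of is five. Williamson's recursion coincides with the conjugate gradient (CG) recursion without line search that Naganuma and Iiduka use to train generative adversarial networks. We prove that Williamson schemes exist at every order $p$. Although the number of order conditions is exponential in $p$, we show that $\mathcal O(p^{\log_2p+8})$ stages suffice. Two vectors therefore suffice to solve an analytic equation to accuracy $\varepsilon$ with $\exp(\mathcal O((\log\log\varepsilon^{-1})^2))$ evaluations. Every order can also be attained with a constant learning rate. Finally, the same construction gives splitting formulas of order $p$ with quasi-polynomially many factors, whereas the recursions of Yoshida and Suzuki use exponentially many.

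**Table 1: Earlier constructions and the bounds proved here.**

| Quantity | Earlier work | This paper |
|---|---|---|
| Order of Williamson schemes | 3 [Wil80], 4 [CK94], 5 [Yan17] | every $p$ |
| Stages of these schemes | 3, 5, 13 | $\mathcal O(p^{\log_2p+8})$ |
| Factors in a splitting of order $p$ with $r$ terms | $\mathcal O(r3^{p/2})$ [Yos90, Suz90] | $\mathcal O(rp^{\log_2p+8})$ |
| Factors for a unitary evolution over time $t$ with error $\varepsilon$ | $r^2t\,e^{\mathcal O(\sqrt{\log(rt/\varepsilon)})}$ [BACS07] | $r^2t\,e^{\mathcal O((\log\log(rt/\varepsilon))^2)}$ |

## 1 Introduction

When a differential equation has a very large number $N$ of unknowns, memory can decide the choice of integrator. A general explicit Runge–Kutta scheme stores one vector per stage. Williamson [Wil80] introduced a subclass that stores two vectors, however many stages it has. These schemes are used in fluid dynamics, aeroacoustics, and lattice gauge theory; see [Baz22] for references.

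The saving is restrictive. An $s$-stage Williamson scheme has only $2s-1$ parameters, while order $p$ imposes one equation for each rooted tree with at most $p$ vertices. Extrapolation, the usual route to arbitrary order, is not directly available, because it must retain both the initial point and a running sum. Schemes have instead been obtained by solving the order conditions, at order three in [Wil80], four in [CK94], and five in [Yan17]. Five is the highest order in the catalogue [Baz22, Table 1].

### 1.1 Motivation

This literature leaves two questions open.

- Is there an order barrier? Recent work studies the structure of the order conditions [Baz25] and their relation to Lie group methods [Baz22, Rel26]. We know of no result showing that the conditions can be solved at every order. Blanes and Escorihuela-Tomàs [BE26] obtain two-register schemes from splitting methods, but in a format different from Williamson's.
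- If there is no barrier, must the number of stages be exponential in the order? A count of parameters suggests so. The standard recursive constructions for splitting methods [Yos90, Suz90] also have exponential length.

Our starting point comes from optimization. Naganuma and Iiduka [NI23] run the CG recursion with prescribed learning rates on the vector field of a game, which need not be a gradient. They interpret it as a momentum method whose coefficient changes at every step. With prescribed real CG parameters, this recursion is exactly a Williamson scheme.

Rescaling the search direction splits each stage into two invertible maps of position and velocity. If the velocity is never reset, any block of stages can be undone exactly. We use this to cancel many error terms at once.

### 1.2 Contributions of this paper

- We construct Williamson schemes of every order $p$ with $\mathcal O(p^{\log_2p+8})$ stages, and we bound their error constants (Theorem 3.1). This answers both questions in the negative.
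- We show that every order is attainable with one constant positive learning rate, by choosing only the CG parameters (Theorem 3.2).
- We obtain the same quasi-polynomial bound for splitting formulas (Theorem 3.3). To our knowledge, the earlier bounds for arbitrary order are exponential; see the survey [BCM24].

Several ingredients are classical. The bracket of a force with free motion at zero velocity is a basic tool in mechanical control [LM97]. Product formulas for exponentials of commutators appear in [JK97, CW13]; combined with Lemma A.1, they would give every order with exponentially many stages. Compositions of a high-order basic method are studied in [Bla01], and moment conditions for errors that enter linearly appear in [McL95]. Lemma A.3 uses Chebyshev's device for finding equal-weight quadrature nodes. Theorem 3.2 uses a rank argument of Chow–Rashevskii type.

The main new step is Lemma A.4. It solves all the moment conditions needed to double the degree $q$ of the leading error, using $\mathcal O(q^2)$ steps of bounded size.

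## 2 Mathematical Preliminaries

### 2.1 Problem formulation

**Assumption 2.1.** The vector field $F\colon\mathbb R^N\to\mathbb R^N$ is infinitely differentiable.

Let $\varphi_h$ be the local flow of $\dot y=F(y)$. A one-step method $\Phi_h$ has *order $p$* if
$$\Phi_h(y)-\varphi_h(y)=\mathcal O(h^{p+1})\qquad(h\to0)$$
for every $N$, every $F$ satisfying Assumption 2.1, and every $y$.

**Problem 2.1.** Given $p$, find a Williamson scheme of order $p$ with few stages.

### 2.2 Conjugate gradient methods

An $s$-stage Williamson scheme starts from $y_0=y$ and $d_{-1}=0$, computes
$$d_n=hF(y_n)+\beta_nd_{n-1},\qquad y_{n+1}=y_n+a_nd_n\qquad(0\le n<s),\tag{1}$$
and returns $\Phi_h(y)=y_s$. The real numbers $a_n$ and $\beta_n$ do not depend on $F$ or $h$. For $hF=-\nabla f$, (1) is the CG recursion. Following [NI23], we call $a_n$ the *learning rates* and $\beta_n$ the *CG parameters*.

For a matrix equation $\dot y=F(y)y$, the *Lie group form* of (1) replaces the second update with $y_{n+1}=\exp(a_nd_n)y_n$ [Baz22].

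### 2.3 Relationship between conjugate gradient methods and products of exponentials

Let $b_n$ and $c_n$ be nonzero real numbers. Consider the momentum method
$$v_n=v_{n-1}+\tau b_nF(y_n),\qquad y_{n+1}=y_n+\tau c_nv_n,\qquad v_{-1}=0.\tag{2}$$
The substitution $d_n=\tau v_n/b_n$ turns (2) into (1), with
$$h=\tau^2,\qquad a_n=b_nc_n,\qquad\beta_0=0,\qquad\beta_n=b_{n-1}/b_n\quad(n\ge1).\tag{3}$$
The two updates in (2) are exact flows of the vector fields
$$K=F(y)\cdot\partial_v\quad\text{(kick)},\qquad D=v\cdot\partial_y\quad\text{(drift)}.$$

To describe compositions of flows, we use real formal power series in noncommuting letters $Z_1,\dots,Z_r$, each of degree one. We write $U\equiv_qV$ if $U-V$ has no term of degree less than $q$. A *product of length $L$* is an expression
$$W=e^{t_1Z_{i_1}}\cdots e^{t_LZ_{i_L}},\qquad t_j\in\mathbb R.$$
It is *normalized* if $|t_j|\le1$ for all $j$. We write $W(u)$ for the result of multiplying every letter by $u$. If $W$ is normalized and $|u|\le1$, then $W(u)$ and $W(u)^{-1}$ are normalized products of the same length.

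A product $W$ in two letters $K,D$ determines a scheme as follows. Repeatedly merge adjacent factors with the same letter and delete factors with coefficient zero. Then drop an initial drift, which does nothing when $v=0$, and a final kick, which does not change $y$. What remains is
$$e^{b_0K}e^{c_0D}\cdots e^{b_{s-1}K}e^{c_{s-1}D}$$
with nonzero coefficients. We call (1) with the coefficients (3) *the scheme of $W$*. If $W$ is normalized and has length $L$, then
$$s\le L,\qquad\sum_n|b_n|+\sum_n|c_n|\le L.\tag{4}$$

## 3 Conjugate Gradient Method for the High-Order Integration Problem

**Algorithm 1** (one time step for Problem 2.1)

**Require:** $y$, $h$, and real numbers $(a_n,\beta_n)_{n=0}^{s-1}$.

1. Set $d\leftarrow0$.
2. For $n=0,\dots,s-1$, set $d\leftarrow hF(y)+\beta_nd$ and then $y\leftarrow y+a_nd$.
3. Return $y$.

Throughout,
$$L_p:=C\,p^{\log_2p+8},$$
where $C\ge4$ is the absolute constant fixed in Lemma A.5. All complexity statements refer to exact arithmetic.

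### 3.1 Variable learning rate rule

**Theorem 3.1.** For every integer $p\ge1$, there are coefficients for Algorithm 1 with $s\le L_p$ such that the following hold under Assumption 2.1.

(i) [Order] The scheme has order $p$, and so does its Lie group form.

(ii) [Local error] Suppose that $F$ extends holomorphically to the complex ball of radius $R$ about $y$, with $\|F\|\le M$ there. Put $h_0:=R/(ML_p^2)$. Then
$$\|\Phi_h(y)-\varphi_h(y)\|\le R\,(|h|/h_0)^{p+1}\qquad(|h|<h_0).$$

(iii) [Complexity] Fix a solution on $[0,T]$ near which $F$ is real analytic. As $\varepsilon\to0$, the scheme with $p=\lceil2\log_2\varepsilon^{-1}\rceil$ and a suitable constant step size computes $y(T)$ to accuracy $\varepsilon$ with
$$\exp\!\big(\mathcal O((\log\log\varepsilon^{-1})^2)\big)$$
evaluations of $F$.

### 3.2 Constant learning rate rule

The next result shows that the CG parameters alone can supply any order. We do not claim the stage bound $L_p$ for it.

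**Theorem 3.2.** For every $p\ge1$, there are $s$ and $\bar a>0$ with the following property. For each $a\in(0,\bar a)$, there are real CG parameters for which Algorithm 1 with $a_0=\dots=a_{s-1}=a$ has order $p$.

### 3.3 Splitting formulas

**Theorem 3.3.** Let $r\ge2$.

(i) [Order] For every $p\ge1$, there is a normalized product $W$ of length at most $rL_p$ such that
$$W\equiv_{p+1}e^{Z_1+\dots+Z_r}.$$

(ii) [Complexity] Let $t\ge1$ and $0<\varepsilon\le1/8$. There is a product of length at most
$$r^2t\,\exp\!\big(\mathcal O((\log\log(rt/\varepsilon))^2)\big)$$
with the following property. For all Hermitian matrices $H_1,\dots,H_r$ of operator norm at most one, its value at $Z_j=-\mathrm iH_j$ is within $\varepsilon$ of $e^{-\mathrm it(H_1+\dots+H_r)}$. The implied constant is absolute.

## 4 Examples

### 4.1 Toy example

Our construction starts from the product
$$e^Ke^De^{-K}e^{-D}\equiv_3e^{KD-DK}.\tag{5}$$
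Its scheme has $a_0=a_1=1$ and $\beta_1=-1$, so
$$y_1=y+hF(y),\qquad y_2=y+hF(y_1).$$
This is the extragradient method for games [Kor76]. It leaves the velocity $\tau(F(y)-F(y_1))$ in the second register. Because we keep this velocity, the product $e^De^Ke^{-D}e^{-K}$ undoes the step exactly. The schemes of Theorem 3.1 are built entirely from rescaled copies of (5) and its inverse.

### 4.2 Necessity of signed coefficients

The algorithm of [NI23] has $a_n>0$ and $\beta_n\ge0$. High order requires dropping this restriction. Write $y_n=y+h\sum_{j<n}\alpha_{nj}F(y_j)$. Under the restriction, $0<\alpha_{nj}\le\alpha_{sj}$. Order one requires $\sum_j\alpha_{sj}=1$, and hence
$$\sum_{j<n<s}\alpha_{sn}\alpha_{nj}\le\frac12\Big(1-\sum_j\alpha_{sj}^2\Big)<\frac12.$$
Order two requires the left-hand side to equal $1/2$.

## 5 Conclusion

Williamson schemes have no order barrier, and quasi-polynomially many stages suffice for any order. The proof treats the CG recursion as an invertible momentum method and repeatedly doubles the degree of its leading error. It also shortens general splitting formulas from exponential to quasi-polynomial length.

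The results are asymptotic. The constant $C$ is very large, the CG parameters in Theorem 3.2 need not stay bounded as $a\to0$, and we have not studied rounding errors or run numerical experiments. We do not propose these schemes as replacements for optimized schemes of low order. Whether polynomially many stages suffice remains open.

## Appendix A Lemmas

**Lemma A.1.** If a product $W$ satisfies $W\equiv_{2p+1}e^{KD-DK}$, then the scheme of $W$ and its Lie group form have order $p$.

*Proof of Lemma A.1:* Regard vector fields as first-order differential operators. For a smooth function $g$, the composition of $g$ with the time-$\tau t$ flow of $Z$ has the Taylor series $e^{\tau tZ}g$ in $\tau$.

Apply the flows in $W(\tau)$ to $(y,0)$, starting with the leftmost factor. By induction on the number of factors, the value of $g$ at the resulting point has the Taylor series $(W(\tau)g)(y,0)$. By Section 2.3, the position component of that point is $\Phi_{\tau^2}(y)$.

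The commutator is the vector field
$$X:=KD-DK=F(y)\cdot\partial_y-(F'(y)v)\cdot\partial_v.$$
Its integral curve from $(y,0)$ is $(\varphi_t(y),0)$. By hypothesis, $W(\tau)$ and $e^{\tau^2X}$ agree through degree $2p$ in $\tau$. Taking $g$ to be each position coordinate gives
$$\Phi_{\tau^2}(y)-\varphi_{\tau^2}(y)=\mathcal O(\tau^{2p+1}).$$
The function $h\mapsto\Phi_h(y)-\varphi_h(y)$ is smooth near zero and is $\mathcal O(h^{p+1/2})$ as $h\downarrow0$. Its Taylor coefficients through degree $p$ therefore vanish.

For the Lie group form, take $D=(vy)\cdot\partial_y$, whose flow is $(y,v)\mapsto(e^{tv}y,v)$. The substitution (3) is unchanged, and
$$X=(F(y)y)\cdot\partial_y-(F'(y)[vy])\cdot\partial_v.$$
Its integral curve from $(y,0)$ has $v=0$ and solves $\dot y=F(y)y$. The same argument applies. $\square$

Fix $\nu\in\{1,2\}$. A *path* is a finite sequence of *steps* $(\sigma_i,u_i)_{i=1}^I$, with $\sigma_i\in\{+1,-1\}$ and $u_i\in[-1,1]$. Its *positions* are
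$$x_0=0,\qquad x_i=x_{i-1}+\sigma_iu_i^\nu,$$
and its *endpoint* is $x_I$. The *base point* of step $i$ is $\chi_i=x_{i-1}$ if $\sigma_i=+1$, and $\chi_i=x_i$ if $\sigma_i=-1$. The *moments* of the path are
$$S_{k,m}:=\sum_{i=1}^I\sigma_iu_i^k\chi_i^m\qquad(0^0:=1).$$

**Lemma A.2.** Let $X$ be homogeneous of degree $\nu$, and suppose that $W\equiv_qe^X$. Consider a path with endpoint $1$ such that
$$S_{k,m}=0\qquad\text{whenever }q\le k<2q\text{ and }0\le\nu m<q.\tag{6}$$
Then
$$W(u_1)^{\sigma_1}\cdots W(u_I)^{\sigma_I}\equiv_{2q}e^X.$$

*Proof of Lemma A.2:* Write $We^{-X}=1+\sum_{k\ge q}E_k$, where $E_k$ is homogeneous of degree $k$, and put $E(u):=\sum_{k\ge q}u^kE_k$. Any term containing two factors $E_k$ has degree at least $2q$. Thus
$$W(u)=(1+E(u))e^{u^\nu X},\qquad W(u)^{-1}\equiv_{2q}e^{-u^\nu X}(1-E(u)).$$
For either sign of $\sigma_i$, it follows that
$$e^{x_{i-1}X}W(u_i)^{\sigma_i}e^{-x_iX}\equiv_{2q}1+\sigma_ie^{\chi_iX}E(u_i)e^{-\chi_iX}.$$
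Multiply these relations in order. The left-hand sides telescope. With $\operatorname{ad}_XU:=XU-UX$, we obtain
$$W(u_1)^{\sigma_1}\cdots W(u_I)^{\sigma_I}e^{-X}\equiv_{2q}1+\sum_{k\ge q}\sum_{m\ge0}\frac{S_{k,m}}{m!}\operatorname{ad}_X^mE_k.$$
The term with indices $(k,m)$ has degree $k+\nu m$. If this is less than $2q$, then $k<2q$ and $\nu m<q$, so the term vanishes by (6). $\square$

**Lemma A.3.** Let $z_1,\dots,z_n$ be real numbers with $\sum_k|z_k|\le4^{-n}$. Then there are $u_1,\dots,u_n,w_1,\dots,w_n\in[-1,1]$ such that
$$\sum_{i=1}^n(u_i^k-w_i^k)=z_k\qquad(1\le k\le n).$$

*Proof of Lemma A.3:* Let $Q(x)=\prod_i(x-w_i)$ be the monic Chebyshev polynomial of degree $n$. Its roots lie in $[-1,1]$, so the absolute values of its coefficients sum to at most $2^n$. It takes the values $\pm2^{1-n}$ alternately at the $n+1$ points $\cos(j\pi/n)$.

Define
$$g(\zeta):=\exp\Big(-\sum_{k=1}^n\frac{z_k}{k}\zeta^k\Big)=1+\sum_{j\ge1}g_j\zeta^j.$$
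Then $\sum_{j\ge1}|g_j|\le\exp(4^{-n})-1<2\cdot4^{-n}$. Let $P$ be the polynomial part of the Laurent series $Q(x)g(1/x)$. It is monic of degree $n$, and on $[-1,1]$,
$$|P(x)-Q(x)|<2^n\cdot2\cdot4^{-n}=2^{1-n}.$$
Hence $P$ alternates in sign at the same $n+1$ points and has $n$ roots $u_i\in(-1,1)$. By the definition of $P$,
$$\prod_i(1-u_i\zeta)=g(\zeta)\prod_i(1-w_i\zeta)+\mathcal O(\zeta^{n+1}).$$
Take logarithms and compare the coefficients of $\zeta^k$ for $1\le k\le n$. $\square$

**Lemma A.4.** There is an absolute constant $C_0$ such that, for $\nu\in\{1,2\}$ and every integer $q>\nu$, some path with endpoint $1$ and at most $16q^2/\nu+C_0q$ steps satisfies (6).

*Proof of Lemma A.4:* Put
$$n:=2q-1,\qquad\mu:=\lfloor(q-1)/\nu\rfloor\ge1,\qquad B_1:=2^{12},\qquad B_2:=2^{63}.$$
Note that $q-\nu\ge q/3$ and $4^{-n}=4\cdot16^{-q}$. We must make $S_{k,m}$ vanish for $q\le k\le n$ and $0\le m\le\mu$.

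*Step 1: the moments with $m=0$.* Let $z_k=0$ for $k<q$, and let $z_k=-B_1^{\nu-k}$ for $q\le k\le n$. Then
$$\sum_k|z_k|\le2B_1^{-q/3}=2\cdot16^{-q}\le4^{-n}.$$
Take $u_i,w_i$ from Lemma A.3 and form the $2n$ steps $(+1,u_i)$ and $(-1,w_i)$. Their position increments lie in $[-1,1]$ and sum to $z_\nu=0$.

These steps can be ordered so that every position lies in $[-1,1]$. At position zero, take any unused step. At a nonzero position, take an unused step whose increment has the opposite sign. Such a step exists because the unused increments sum to minus the current position.

Append $B_1^\nu$ steps $(+1,1/B_1)$. The resulting path $\Pi_1$ has endpoint $1$, stays in $[-1,1]$, and satisfies
$$S_{k,0}(\Pi_1)=z_k+B_1^{\nu-k}=0\qquad(q\le k\le n).$$
Its number of steps $I_1$ is at most $2^{24}+4q$. In particular, $qI_1\le2^{13q}$, since $q\ge2$.

*Step 2: making the other moments small.* Divide every parameter $u$ in $\Pi_1$ by $B_2$, and concatenate $B_2^\nu$ copies of the result. This path $\Pi_2$ has endpoint $1$, stays in $[-1,1]$, and still has $S_{k,0}=0$ for $q\le k\le n$. It consists of $B_2^\nu I_1$ steps with $|u|\le1/B_2$. Therefore,
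$$|S_{k,m}(\Pi_2)|\le I_1B_2^{\nu-k}\le I_12^{-21q}\qquad(k\ge q,\ m\ge0).\tag{7}$$

*Step 3: interpolation.* Put $\xi_j:=j/\mu$ for $0\le j\le\mu$. For $1\le j\le\mu$, the Lagrange polynomial of the node $\xi_j$ vanishes at $\xi_0=0$. Write it as $\sum_{m=1}^\mu\lambda_{j,m}\xi^m$. Its product formula gives
$$\sum_m|\lambda_{j,m}|\le\prod_{i\ne j}\frac{1+\xi_i}{|\xi_j-\xi_i|}\le\frac{2^\mu\mu^\mu}{j!(\mu-j)!}\le(4e)^\mu\le11^q.\tag{8}$$
Define $z_{j,k}:=0$ for $1\le k<q$, and
$$z_{j,k}:=-\sum_{m=1}^\mu\lambda_{j,m}S_{k,m}(\Pi_2)\qquad(q\le k\le n).$$
Lagrange interpolation reproduces $\xi^m$ for $1\le m\le\mu$. Hence $\sum_{j=1}^\mu\xi_j^m\lambda_{j,m'}$ equals one if $m=m'$ and zero otherwise. Consequently,
$$\sum_{j=1}^\mu\xi_j^mz_{j,k}=-S_{k,m}(\Pi_2)\qquad(q\le k\le n,\ 1\le m\le\mu).\tag{9}$$
By (7) and (8),
$$\sum_k|z_{j,k}|\le qI_1\,11^q\,2^{-21q}\le(11/256)^q\le4^{-n}.$$
Lemma A.3 therefore provides $u_{j,i},w_{j,i}\in[-1,1]$ such that
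$$\sum_{i=1}^n(u_{j,i}^k-w_{j,i}^k)=z_{j,k}\qquad(1\le k\le n).\tag{10}$$

*Step 4: cancellation by loops.* For $u,v\in[-1,1]$, let $\Lambda(u,v)$ be the path
$$(+1,v),\quad(+1,u),\quad(-1,v),\quad(-1,u).$$
Its endpoint is $0$, and its base points are $0,v^\nu,u^\nu,0$. Thus
$$S_{k,0}(\Lambda(u,v))=0,\qquad S_{k,m}(\Lambda(u,v))=u^kv^{\nu m}-v^ku^{\nu m}\quad(m\ge1).$$
Put $v_j:=\xi_j^{1/\nu}$. Concatenate the loops $\Lambda(u_{j,i},v_j)$ and $\Lambda(v_j,w_{j,i})$ for all $1\le j\le\mu$ and $1\le i\le n$, and then append $\Pi_2$. Every piece starts at position $0$, so the moments add. The endpoint is $1$, and $S_{k,0}=0$ for $q\le k\le n$.

For $q\le k\le n$ and $1\le m\le\mu$, (10) shows that the loops contribute
$$\sum_{j=1}^\mu\big(\xi_j^mz_{j,k}-v_j^kz_{j,\nu m}\big)$$
to $S_{k,m}$. Since $1\le\nu m<q$, we have $z_{j,\nu m}=0$. By (9), this contribution cancels $S_{k,m}(\Pi_2)$, which proves (6).

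The number of steps is $8n\mu+B_2^\nu I_1$. This is at most $16q^2/\nu+C_0q$ for an absolute constant $C_0$. $\square$

**Lemma A.5.** There is an absolute constant $C\ge4$ for which the following holds with $L_p=Cp^{\log_2p+8}$. Let $X$ be homogeneous of degree $\nu\in\{1,2\}$. Let $W_0$ be a normalized product of length $\ell_0$ with $W_0\equiv_{\nu+1}e^X$. Then, for every $p\ge1$, some normalized product $W$ of length at most $\ell_0L_p/4$ satisfies $W\equiv_{\nu p+1}e^X$.

*Proof of Lemma A.5:* Put $q_j:=(\nu+1)2^j$. Given a normalized product $W_j\equiv_{q_j}e^X$, Lemmas A.2 and A.4 give a product $W_{j+1}\equiv_{q_{j+1}}e^X$. It is normalized because all path parameters lie in $[-1,1]$. The length is multiplied by at most
$$16q_j^2/\nu+C_0q_j\le72\cdot4^j(1+C_02^{-j}).$$
Let $C_1:=\prod_{j\ge0}(1+C_02^{-j})<\infty$. The length of $W_J$ is then at most
$$\ell_0C_1\,72^J\,2^{J(J-1)}=\ell_0C_1\,2^{J^2}36^J.$$
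Take $J=\lceil\log_2p\rceil$. Then $q_J\ge(\nu+1)p\ge\nu p+1$. Since $J\le\log_2p+1$ and $\log_236<6$,
$$2^{J^2}36^J\le72\,p^{\log_2p+8}.$$
The lemma follows with $C=288C_1$. $\square$

## Appendix B Proofs of Theorems 3.1, 3.2, and 3.3

### B.1 Outline and proof of Theorem 3.1

We raise the accuracy of the extragradient product (5) by Lemma A.5 and convert the result into a scheme by Lemma A.1. Normalization bounds how far the stages move, which gives the error estimates.

*Proof of Theorem 3.1:* (i) Apply Lemma A.5 to (5), with $X=KD-DK$, $\nu=2$, and $\ell_0=4$. This gives a normalized product $W\equiv_{2p+1}e^X$ of length at most $L_p$. By (4), its scheme has $s\le L_p$. By Lemma A.1, both forms of the scheme have order $p$.

(ii) Equations (1) and (3) give, also for complex $h$,
$$y_n-y=h\sum_{0\le j\le i<n}c_ib_jF(y_j).$$
By (4), $(\sum_j|b_j|)(\sum_i|c_i|)\le L_p^2/4$. Induction on $n$ shows that each $y_n$ is holomorphic on the disk $|h|<h_0$ and satisfies $\|y_n-y\|\le R/4$ there.

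The exact solution is holomorphic on the same disk, with $\|\varphi_h(y)-y\|\le M|h|\le R/4$. Thus $\Phi_h(y)-\varphi_h(y)$ is bounded by $R$ on the disk. By (i), it has a zero of order at least $p+1$ at $h=0$. Dividing by $h^{p+1}$ and applying the maximum principle proves (ii).

(iii) By compactness, we can choose $R,M,\lambda>0$ with two properties. The hypothesis of (ii) holds at every real point within distance $R$ of the solution curve. Moreover, $F$ is $\lambda$-Lipschitz on the real ball of radius $2R$ about each point of that curve.

Take $\kappa:=\lceil2T/h_0\rceil$ steps of size $h=T/\kappa\le h_0/2$. By (ii), the local error is at most
$$R(h/h_0)2^{-p}=hML_p^22^{-p}.$$
Let $\delta_j$ be the global error after $j$ steps. If $\delta_j\le R$, the exact trajectories from $y(jh)$ and from the numerical point both stay within $2R$ of $y(jh)$ for time $h$. Gronwall's inequality then gives
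$$\delta_{j+1}\le e^{\lambda h}\delta_j+hML_p^22^{-p}.$$
By induction,
$$\delta_j\le TMe^{\lambda T}L_p^22^{-p}\qquad(0\le j\le\kappa),$$
provided that the right-hand side is at most $R$.

We have $2^{-p}\le\varepsilon^2$ and $\log L_p=\mathcal O((\log\log\varepsilon^{-1})^2)$. The right-hand side is therefore at most $\min\{\varepsilon,R\}$ for all small $\varepsilon$. The number of evaluations is $\kappa s=\mathcal O(L_p^3)$, which is the stated bound. $\square$

### B.2 Outline and proof of Theorem 3.2

We place the product above in a family that can absorb any small perturbation. We then turn each factor into a stage with learning rate $a$ and correct the resulting error by the implicit function theorem.

*Proof of Theorem 3.2:* Discard all terms of degree greater than $2p$. In the resulting finite-dimensional algebra, let $\mathfrak g$ be the nilpotent Lie algebra generated by $K$ and $D$. The Lie group $G=\exp\mathfrak g$ contains every product. Let $W$ be the product from the proof of Theorem 3.1, so that $W=e^X$ in $G$.

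Consider the span of the elements $UZU^{-1}$, where $U$ is a product and $Z\in\{K,D\}$. It is invariant under conjugation by $e^{tK}$ and $e^{tD}$, and hence under $\operatorname{ad}_K$ and $\operatorname{ad}_D$. Since it contains $K$ and $D$, it equals $\mathfrak g$. Choose a basis $U_iY_iU_i^{-1}$, $1\le i\le\dim\mathfrak g$, with $Y_i\in\{K,D\}$. Define
$$\Psi(\theta):=\Big(\prod_iU_i\,e^{(1+\theta_i)Y_i}e^{-Y_i}\,U_i^{-1}\Big)W.$$
Then $\Psi(0)=e^X$ and $\partial_{\theta_i}\Psi(0)=U_iY_iU_i^{-1}e^X$. The derivative of $\Psi$ at zero is thus an isomorphism onto the tangent space of $G$ at $e^X$.

Write $\Psi(\theta)$ as a product without merging factors, and omit those whose coefficient is identically zero. Let $s$ be the number of remaining factors. Their coefficients are nonzero for $\theta$ near zero. Make the replacements
$$e^{tK}\ \mapsto\ e^{tK}e^{(a/t)D},\qquad e^{tD}\ \mapsto\ e^{(a/t)K}e^{tD}.$$
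This defines a smooth $G$-valued map $\widetilde\Psi(\theta,a)$ near $(0,0)$, with $\widetilde\Psi(\theta,0)=\Psi(\theta)$. By the implicit function theorem, for every sufficiently small $a$ there is $\theta(a)$ near zero such that $\widetilde\Psi(\theta(a),a)=e^X$ in $G$.

For $a>0$, this product has the form $\prod_{n=0}^{s-1}e^{b_nK}e^{c_nD}$ with $b_nc_n=a$ for every $n$. Its scheme has constant learning rate $a$ by (3), and order $p$ by Lemma A.1. $\square$

### B.3 Outline and proof of Theorem 3.3

We apply Lemma A.5 to the Lie–Trotter product and bound the Taylor remainder using unitarity.

*Proof of Theorem 3.3:* (i) Apply Lemma A.5 with $X=Z_1+\dots+Z_r$, $\nu=1$, and $W_0=e^{Z_1}\cdots e^{Z_r}$.

(ii) Let $V(h)$ be the value of the product in (i) at $Z_j=-\mathrm ihH_j$, and let $H=\sum_jH_j$. For real $h$, every factor is unitary. Since the product is normalized, Leibniz's rule gives $\|V^{(p+1)}(h)\|\le(rL_p)^{p+1}$. The same bound holds for the corresponding derivative of $e^{-\mathrm ihH}$. By (i) and Taylor's theorem,
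$$\|V(h)-e^{-\mathrm ihH}\|\le\frac{2(rL_p|h|)^{p+1}}{(p+1)!}.$$
Take $\kappa:=\lceil rL_pt\rceil$ and $h=t/\kappa$, so that $rL_ph\le1$. A telescoping sum gives
$$\|V(h)^\kappa-e^{-\mathrm itH}\|\le\frac{2rL_pt}{(p+1)!}.$$
Since $\log L_p=\mathcal O(1+\log^2p)$, this is at most $\varepsilon$ for some $p=\mathcal O(\log(rt/\varepsilon))$. The total number of factors is at most
$$\kappa rL_p\le2r^2tL_p^2=r^2t\,\exp\!\big(\mathcal O((\log\log(rt/\varepsilon))^2)\big).\qquad\square$$
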